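# Optimal Recovery of Parameter Distributions by Nonparametric Bayesian Calibration from Many Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment with $m$ outputs cannot determine the distribution of $n>m$ parameters in a smooth computer model, and nonparametric Bayesian calibration takes the missing information from a prior. We determine how fast the influence of the prior disappears when $k$ such experiments are run at different settings on different specimens. For every real analytic model that is nondegenerate at one setting, and for settings arranged in grids, the posterior converges to the true distribution in total variation at the rate $k^{-s/(n-m)}$. Here $s$ is the smoothness of the log density of the truth relative to the prior. We also establish a Wasserstein bound that needs no smoothness, exponential convergence for analytic densities, and an estimator for finite field data. For algebraic models, we prove that no choice of experiments and no other method improves the order of the error.

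## 1. Introduction

The parameters of a ***computer model*** often change from one specimen to the next. Their law is the ***trial generating distribution***, and predictions for new specimens depend on it. An experiment reveals only the push-forward of this law by a map $Q$ from $n$ parameters to $m$ outputs, usually with $m<n$.

Shi, Yang, Chi, Bingham, Butler, Estep and Wang [1] give a rigorous Bayesian treatment of the resulting ***calibration problem***. Their posterior reproduces the observed distribution exactly. Along the $(n-m)$-dimensional level sets of $Q$, called ***generalized contours***, it follows the prior however many trials are performed. It is therefore not an estimate of the trial generating distribution.

### 1.1. Asynchronous experiments and the trial generating distribution

The natural remedy is to repeat the experiment at other ***settings***, such as other observation times, loads or sensor positions. Each experiment typically uses its own specimens, so outputs from different experiments cannot be paired. Such data are called ***asynchronous***, and [1] singles out their treatment as a critical open direction.

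Does the posterior approach the trial generating distribution as asynchronous experiments accumulate? If so, how many experiments does a given accuracy require, and could another method manage with fewer?

### 1.2. Overview of the results in this paper

We answer these questions for nonlinear analytic models under a condition that is checked at a single setting. With $k$ experiments and $K$ trials in each, the total variation error is at most of order
$$
k^{-s/(n-m)}+(\log K)^{-s}.
$$
The first term is the error of the exact posterior, and the dimension that governs it is that of the generalized contours. The posterior attains this rate without knowledge of $s$.

The first term is optimal for all algebraic models, over all choices of experiments. The second is optimal for all analytic models when the settings are confined to a small range.

The main work is a stability estimate for arbitrary measures, Theorem 3.1. It also gives a sharp approximation theorem for sums $\sum_i g_i(Q_i(\lambda))$ with prescribed nonlinear maps $Q_i$.

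### 1.3. Related research

#### Application-driven approaches

The posterior for one experiment is studied in [1, 2], and its dependence on the data in [3]. For several experiments, Jiang et al. [4] and Shi and Estep [5] minimize entropy relative to the prior and give conditions under which iterated updates converge to the minimizer. The simulations in [5] show the minimizer approaching the trial generating distribution as experiments are added. We know of no earlier bound on this error for a general class of nonlinear models.

#### Statistically-oriented approaches

For linear maps, identification from a continuum of settings is studied as random coefficient regression [6] and ensemble observability [7]. Logarithmic rates arise there when the settings have limited range [8]. Our passage from approximation bounds to bounds for entropy minimizers follows an idea of Borwein and Lewis [9].

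#### Mathematically-oriented approaches

For linear maps, the information in finitely many projections is a classical subject in tomography [10, 11]. The dual problem is approximation by ridge functions. There the exponent $s/(n-m)$ is due to Maiorov for $m=1$ [12] and to Geuchen et al. in general [13]; see [14] for radial functions. The upper bounds represent polynomials exactly, a mechanism that is unavailable for a general nonlinear model.

For nonlinear maps and a continuum of settings, analytic microlocal analysis gives uniqueness theorems [15, 16, 17]. The closest is [17, Theorem 1.8], and our nondegeneracy assumption is a form of the Bolker condition used there. That theorem gives no rate. Logarithmic stability with limited data is proved for integrals over hyperplanes and lines in [18, 19].

Our local construction adapts contour deformations and symbol estimates of Sjöstrand [20]; see also [21]. Qualitative limits on finite superpositions go back to Vitushkin, Henkin and Fridman [22, 23]. Our lower bound quantifies the classical observation that superpositions satisfy differential equations [24].

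### 1.4. Outline

Sec. 2 formulates the problem. Sec. 3 states the stability, convergence and optimality theorems. Sec. 4 treats finite data, Sec. 5 gives examples, and Sec. 6 concludes. The proofs are in Appendix A.

## 2. Formulation of the calibration problem

### 2.1. The asynchronous calibration problem

**Assumption 1.** The set $\Lambda\subset\mathbb R^n$ is compact, $U\supset\Lambda$ is open, and $T=T_1\times\dots\times T_d$ is a product of open intervals. The computer model $Q:T\times U\to\mathbb R^m$ is real analytic, and $1\le m<n$.

We write $Q_t=Q(t,\cdot)$ for the experiment with setting $t$, and $Q_tP$ for the push-forward of $P$. The trial generating distribution $P^{\mathrm t}$ and the prior $P_{\mathrm p}$ are Borel probability measures on $\Lambda$.

**Definition 2.1 (Asynchronous calibration problem).** Let $\mathcal T\subset T$ be a ***design***, that is, a set of $k$ settings. Given $Q_tP^{\mathrm t}$ for $t\in\mathcal T$, a ***solution*** is a probability measure $P$ on $\Lambda$ with $Q_tP=Q_tP^{\mathrm t}$ for all $t\in\mathcal T$.

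We use the following notation.

- $\|\sigma\|$ is the total variation norm, $W_1$ is the Wasserstein distance, and $H(P|P')$ is relative entropy.
- For an integer $s\ge1$, $\|f\|_{C^s}$ is the supremum over $\mathbb R^n$ of the moduli of the derivatives of $f$ of orders $0,\dots,s$.
- For $S\subset\mathbb R^n$, $S^r$ is the open $r$-neighborhood of $S$ in $\mathbb C^n$.
- For $f$ holomorphic on $\Lambda^r$, $\|f\|_r=\sup_{\Lambda^r}|f|$.

### 2.2. The Bayesian solution

Following [4, 5], the ***posterior*** $P_{\mathcal T}$ is the solution that minimizes $H(\cdot|P_{\mathrm p})$. For $k=1$, the chain rule for relative entropy shows that this is the posterior of [1].

Csiszár [25] proved that relative entropy has a unique minimizer on any convex set of probability measures that is closed in total variation and contains a measure of finite relative entropy. Hence $P_{\mathcal T}$ exists whenever $H(P^{\mathrm t}|P_{\mathrm p})<\infty$.

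### 2.3. Nondegenerate models and grid designs

For $c\in\mathbb R^m$ and $t\in T$, define
$$
\Psi_{c,t}(\lambda)=\nabla_{(c,t)}\big(c\cdot Q_t(\lambda)\big)=\big(Q_t(\lambda),\ \nabla_t(c\cdot Q_t(\lambda))\big)\in\mathbb R^{m+d}.
$$

**Assumption 2.** There is one pair $(c^0,t^0)$ such that, throughout $\Lambda$, the Jacobian of $Q_{t^0}$ has rank $m$, the Jacobian of $\Psi_{c^0,t^0}$ has rank $n$, and $\Psi_{c^0,t^0}$ is one-to-one.

In words, the output and its response to a change of setting would together determine the parameters of a specimen. That response is never observed. The assumption forces $d\ge n-m$, which Theorem 3.3 shows to be necessary for algebraic models.

Fix compact intervals $I_j\subset T_j$ of positive length.

- A ***sheet*** is a set of settings in which $n-m$ coordinates range over their intervals $I_j$ and the others are held fixed.
- A ***design of size $L$*** on a finite collection of sheets consists of one product grid on each sheet, with $L$ distinct nodes in each varying coordinate.
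- The design is ***separated*** if, in each grid, the nodes in $I_j$ are at least $|I_j|/(2L)$ apart.

For a fixed collection of sheets, $k$ is of order $L^{n-m}$. If $d=n-m$, the only sheet is $I_1\times\dots\times I_d$. It may be arbitrarily small and need not contain $t^0$.

## 3. Convergence properties of the posterior

### 3.1. Stability for finitely many experiments

The following estimate is proved in Secs. A.1–A.4.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. There is a finite collection of sheets, with fixed coordinates as close as desired to those of $t^0$, that has the following property.*

*Let $\mathcal T$ be a design of size $L$ on these sheets, let $P,P'$ be probability measures on $\Lambda$, and set*
$$
\eta=\max_{t\in\mathcal T}W_1(Q_tP,Q_tP').
$$
*Suppose that $\eta=0$ or that $\mathcal T$ is separated. For each $r>0$ and $s\ge1$ there are $C,\delta>0$, independent of $L$, the nodes, $P$, $P'$ and $f$, such that*
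$$
\Big|\int f\,d(P-P')\Big|\le C\|f\|_r\big(e^{-\delta L}\|P-P'\|+e^{CL}\eta^\delta\big),\tag{3.1}
$$
$$
\Big|\int f\,d(P-P')\Big|\le C\|f\|_{C^s}\big(L^{-s}\|P-P'\|+e^{CL}\eta^\delta\big).\tag{3.2}
$$

A signed measure that annihilates all sums $\sum_{t\in\mathcal T}g_t\circ Q_t$ with continuous $g_t$ is a multiple of a difference $P-P'$ with $\eta=0$. The Hahn–Banach theorem therefore turns (3.2) into
$$
\inf_{(g_t)}\ \max_\Lambda\Big|f-\sum_{t\in\mathcal T}g_t\circ Q_t\Big|\le C\|f\|_{C^s}\,k^{-s/(n-m)}.\tag{3.3}
$$

### 3.2. Recovery of the trial generating distribution

The main result is proved in Sec. A.5.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal T$ be any design of size $L$ on the sheets of Theorem 3.1, and let $k$ be its number of settings.*

1. *For every $P^{\mathrm t}$, every solution $P$ satisfies $W_1(P,P^{\mathrm t})\le Ck^{-1/(n-m)}$.*
2. *If $H(P^{\mathrm t}|P_{\mathrm p})<\infty$, then $\|P_{\mathcal T}-P^{\mathrm t}\|\to0$ as $k\to\infty$.*
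3. *If $dP^{\mathrm t}=e^f\,dP_{\mathrm p}$ with $f\in C^s$, then*
$$
\|P_{\mathcal T}-P^{\mathrm t}\|\le C\|f\|_{C^s}\,k^{-s/(n-m)}.
$$
4. *If this $f$ is bounded and holomorphic on $\Lambda^r$, then*
$$
\|P_{\mathcal T}-P^{\mathrm t}\|\le C\|f\|_r\exp\big(-\delta k^{1/(n-m)}\big).
$$

*The constants do not depend on the prior, on $P^{\mathrm t}$, or on the nodes.*

### 3.3. Optimality of the rate

We call a real analytic map ***algebraic of degree at most $p$*** if each component $q$ satisfies a nontrivial polynomial equation in $(\lambda,q)$ of degree at most $p$. Examples include a fixed number of explicit Runge–Kutta steps for a polynomial differential equation, and a fixed finite element discretization of a linear equation with coefficients affine in $\lambda$.

**Assumption 3.** The prior has a positive $C^s$ density on a closed cube $B$ in the interior of $\Lambda$.

Let $\mathcal C_s$ be the class of probability measures $e^fP_{\mathrm p}$ with $\|f\|_{C^s}\le1$. It contains the prior. We prove the next result in Sec. A.6.

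**Theorem 3.3.** *Suppose Assumption 3 holds, and fix $m<n$ and $p$. There is $\delta>0$ such that the following holds for every $k$ and any $k$ maps $Q_1,\dots,Q_k$ into $\mathbb R^m$ that are algebraic of degree at most $p$ near $B$. There are probability measures $P\in\mathcal C_s$ and $P'$, with the same push-forwards as $P_{\mathrm p}$ under every $Q_i$, such that*
$$
\|P-P_{\mathrm p}\|\ge\delta k^{-s/(n-m)},\qquad W_1(P',P_{\mathrm p})\ge\delta k^{-1/(n-m)}.
$$

*Moreover, suppose that the model in Assumption 1 is algebraic jointly in $(t,\lambda)$ and that $d<n-m$. Then some $P\in\mathcal C_s$ with $P\ne P_{\mathrm p}$ satisfies $Q_tP=Q_tP_{\mathrm p}$ for all $t\in T$.*

No procedure can distinguish measures that produce identical data. Parts 1 and 3 of Theorem 3.2 are therefore of optimal order for algebraic models. The proof shows the same for (3.3).

## 4. Estimating the posterior

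### 4.1. An estimator for field data

Suppose that each experiment is run in $K$ independent trials, and let $\hat P_t$ be the empirical distribution of its outputs. These distributions may admit no common solution. We therefore let $\hat P$ minimize $H(P|P_{\mathrm p})$ subject to
$$
W_1(Q_tP,\hat P_t)\le K^{-1/(m+3)},\qquad t\in\mathcal T.\tag{4.1}
$$
If no measure of finite relative entropy satisfies (4.1), we set $\hat P=P_{\mathrm p}$. The estimator does not involve $s$.

### 4.2. Statistical properties of the estimator

The next two theorems are proved in Secs. A.5 and A.7.

**Theorem 4.1.** *In the setting of Theorem 3.2, let consecutive nodes in $I_j$ be $|I_j|/L$ apart, and let $\max(k,2)\le K$. For every $P^{\mathrm t}\in\mathcal C_s$, with probability at least $1-C/K$,*
$$
\|\hat P-P^{\mathrm t}\|\le C\big(k^{-s/(n-m)}+(\log K)^{-s}\big).
$$
*If $dP^{\mathrm t}=e^f\,dP_{\mathrm p}$ with $\|f\|_r\le1$, the bound is $C\big(\exp(-\delta k^{1/(n-m)})+K^{-\delta}\big)$.*

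**Theorem 4.2.** *Suppose Assumptions 1 and 3 hold, and let $T_*\subset T$ be compact. Suppose there is a vector $\xi$ such that, for every $t\in T_*$, the vector $\xi$ and the rows of the Jacobian of $Q_t$ at the center of $B$ are linearly independent.*

*There is $\delta>0$ such that the following holds for all large $K$. For every design in $T_*$ with $k\le K$, every estimator has total variation error at least $\delta(\log K)^{-s}$ with probability at least $1/3$ under some $P^{\mathrm t}\in\mathcal C_s$.*

Under Assumption 2, such a $\xi$ exists whenever $T_*$ is a sufficiently small neighborhood of $t^0$. For algebraic models with settings in that neighborhood, Theorems 3.3, 4.1 and 4.2 give the minimax rate in both $k$ and $K$. In particular, order $(\log K)^{n-m}$ experiments are necessary and sufficient to reach the best order of accuracy.

## 5. Examples

**Example 5.1 (Exponential decay).** The model $Q_t(\lambda)=\lambda_1e^{-\lambda_2t}$ appears in [1, 5]. Here $\Psi_{1,t}=(Q_t,-\lambda_2Q_t)$, so Assumption 2 holds on every compact subset of $\{\lambda_1>0\}$. Any $k$ distinct times in a fixed window give the rate $k^{-s}$. This rate is optimal by Theorem 3.3, because $\log Q_t$ is linear in $(\log\lambda_1,\lambda_2)$.

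**Example 5.2 (An epidemic model).** Consider
$$
S'=-\beta SI,\qquad I'=\beta SI-\gamma I,
$$
with known $S_0,I_0>0$ and random rates $(\beta,\gamma)$ in a compact subset of $(0,\infty)^2$. We observe the cumulative fraction infected, $Q_t=1-S(t)$.

The function $q=(S(t)-S_0)/t$ is analytic across $t=0$, where
$$
(q,\partial_tq)=-\beta S_0I_0\big(1,\ \tfrac12(\beta S_0-\beta I_0-\gamma)\big).
$$
This is a one-to-one function of $(\beta,\gamma)$ with invertible Jacobian, and it remains so for small $t>0$. For such $t$, the map $\Psi_{1,t}$ is an invertible affine image of $(q,\partial_tq)$. Thus Assumption 2 holds, and any $k$ distinct dates in any fixed window give the rate $k^{-s}$.

**Example 5.3 (General time series).** Let $y(t,\lambda)$ be scalar and analytic, and let
$$
Q_t=(y(t_1,\cdot),\dots,y(t_m,\cdot)),\qquad n/2\le m<n.
$$
Suppose that, at some time $t_*$, the map $\lambda\mapsto(y,\partial_ty,\dots,\partial_t^{n-1}y)$ is one-to-one on $\Lambda$ with invertible Jacobian.

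Take $c^0=(1,\dots,1)$ and distinct times $t_i$. Then $\Psi_{c^0,t}$ is an invertible linear image of the $2m$ Newton divided differences of $y$ at the nodes $t_1,\dots,t_m,t_1,\dots,t_m$. Likewise $Q_t$ is an invertible linear image of the first $m$ of them. As the times approach $t_*$, these differences converge in $C^1$ to the first $2m\ge n$ Taylor coefficients. Hence Assumption 2 holds.

This covers analytic scalar differential equations of order $n$ with random initial data. It also covers every analytic model on a small ball about a point where the functions $\partial_{\lambda_j}y(\cdot,\lambda)$ are linearly independent, since their Wronskian is then not identically zero.

**Example 5.4 (Identifiable parameters are not enough).** In polar coordinates on the annulus $1\le\varrho\le3$, let
$$
Q_t=\big(1+(\varrho-2)^2\big)\cos(\varrho t+\vartheta).
$$
The curve $t\mapsto Q_t(\lambda)$ determines $\lambda$. Yet the uniform distributions on the two boundary circles have the same push-forward for every $t$.

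## 6. Conclusion

For nondegenerate analytic models, asynchronous experiments make the nonparametric Bayesian posterior a consistent estimate of the trial generating distribution. Its rate is governed by the dimension of the generalized contours, adapts to smoothness, and cannot be improved for algebraic models.

Several questions remain. Our constants come from a compactness argument and are not explicit. With exact data, we have not proved optimality for models that are not algebraic. We also do not bound the number of model evaluations needed to compute the posterior.

## Appendix A. Proofs

Unnumbered constants $C$ and $\delta$ may change from line to line. The product $x\cdot y=\sum x_iy_i$ is bilinear, also for complex vectors.

### A.1. An estimate for complex settings

Let $G_j$ be the $r_0$-neighborhood in $\mathbb C$ of the smallest interval containing $I_j$ and $t_j^0$. Choose $r_0\in(0,1)$ so small that $G_j\cap\mathbb R\subset T_j$ and that $Q$ extends holomorphically to $\prod_jG_j\times\Lambda^{r_0}$, with bounded values and first derivatives. Put
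$$
b=1+\sup|Q|,\qquad \mathcal N=\{t\in\mathbb C^d:\max_j|t_j-t_j^0|<r_0/2\}.
$$
A ***plane*** is a subset of $\mathcal N$ obtained by fixing all but $n-m$ coordinates at real values. Each plane determines a sheet with the same fixed coordinates.

For a signed measure $\sigma$ on $\Lambda$ and a finite family $\mathcal P$ of planes, define
$$
F_\sigma(c,t)=\int e^{c\cdot Q_t}\,d\sigma,\qquad
E_{\mathcal P}(\sigma)=\sup_{c\in\mathbb C^m,\ t\in\bigcup\mathcal P}e^{-b|c|}\,|F_\sigma(c,t)|.
$$

**Theorem A.1.** *There is a finite family $\mathcal P$ of planes such that, for each $r>0$, there are $C$ and $\theta\in(0,1]$ with*
$$
\Big|\int f\,d\sigma\Big|\le C\|f\|_r\,E_{\mathcal P}(\sigma)^\theta\qquad\text{whenever }\|\sigma\|\le1.
$$

The proof combines a local approximation lemma with an argument that excludes an extreme point of the set where $\sigma$ is not controlled.

### A.2. Local approximation by exponentials

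**Lemma A.2.** *Let $\psi(z,\lambda)$ be holomorphic near the origin of $\mathbb C^n\times\mathbb C^n$, with $\psi(0,\lambda)=0$ and $\partial_z\partial_\lambda\psi(0,0)=\mathrm{Id}$. For complex $\varepsilon\ne0$, put $\psi_\varepsilon(z,\lambda)=\psi(\varepsilon z,\lambda)/\varepsilon$.*

*For every sufficiently small $\rho>0$ there are $C,\delta>0$ with the following property. Let $0<|\varepsilon|\le1$ and $D\ge1$, and let $f$ be holomorphic with $|f|\le1$ on $\{|\lambda|<4\rho\}$. Then there is a complex measure $\nu$ on $\{|z|\le\rho\}$ with $\|\nu\|\le Ce^{CD}$ and*
$$
\Big|f(\lambda)-\int e^{D\psi_\varepsilon(z,\lambda)}\,d\nu(z)\Big|\le Ce^{-\delta D},\qquad|\lambda|\le\rho/10.
$$

*Proof.* Write $|h|_r$ for the supremum of $|h|$ on the open complex ball of radius $r$. With $dV$ denoting Lebesgue measure on $\mathbb C^n$, set
$$
\mathcal Sh(\lambda)=(D/\pi)^n\int_{|\mu|\le\rho}e^{D(\psi_\varepsilon(\bar\mu,\lambda)-\psi_\varepsilon(\bar\mu,\mu))}h(\mu)\,dV(\mu).
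$$
The functions $\psi_\varepsilon$ are uniformly bounded. Thus $\mathcal Sh$ is an integral of the required form, with $\|\nu\|\le Ce^{CD}|h|_{2\rho}$. We construct a bounded $h$ for which $\mathcal Sh$ is close to $f$.

*Step 1: a change of contour.* Write $\psi(z,\mu)-\psi(z,\lambda)=(\mu-\lambda)\cdot\Xi(z,\lambda,\mu)$, where
$$
\Xi=\int_0^1\nabla_\lambda\psi\big(z,\lambda+v(\mu-\lambda)\big)\,dv.
$$
Then $\Xi(0,\lambda,\mu)=0$ and $\partial_z\Xi(0,0,0)=\mathrm{Id}$. Let $Z(\xi,\lambda,\mu)$ be the local inverse of $\Xi$ in its first variable.

Define $\Xi_\varepsilon$ and $Z_\varepsilon$ by the same rescaling as $\psi_\varepsilon$; they remain mutually inverse. Take $\rho$ so small that $\partial_z\Xi$ and $\partial_\xi Z$ are within $1/10$ of the identity when all arguments have norm at most $5\rho$. On that set,
$$
|\Xi_\varepsilon-z|\le|z|/10,\qquad|Z_\varepsilon-\xi|\le|\xi|/10.
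$$

Fix $|\lambda|\le\rho/10$ and let $h$ be holomorphic on $\{|\mu|<2\rho\}$. Up to a dimensional constant, $\mathcal Sh(\lambda)$ is the integral of the closed holomorphic $2n$-form
$$
D^ne^{-D(\mu-\lambda)\cdot\Xi_\varepsilon(z,\lambda,\mu)}h(\mu)\,d\mu\wedge dz
$$
over the chain $(\mu,z)=(w,\bar w)$, $|w|\le\rho$. Deform this chain linearly to
$$
(\mu,z)=\big(\lambda+w,\ Z_\varepsilon(\bar w,\lambda,\lambda+w)\big).
$$
On the boundary $|w|=\rho$, throughout the deformation, we have $|\mu-\lambda-w|\le0.1\rho$ and $|\Xi_\varepsilon-\bar w|\le0.21\rho$. Hence $\operatorname{Re}\big((\mu-\lambda)\cdot\Xi_\varepsilon\big)\ge\rho^2/2$ there. The derivatives of the deformation are uniformly bounded by Cauchy's estimates.

On the final chain, $\Xi_\varepsilon=\bar w$. Stokes' theorem therefore gives
$$
\mathcal Sh(\lambda)=(D/\pi)^n\int_{|w|\le\rho}e^{-D|w|^2}a(\lambda,w,\bar w)h(\lambda+w)\,dV+O(e^{-\delta D}|h|_{2\rho}),\tag{A.1}
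$$
where $a(\lambda,w,\xi)=\det\partial_\xi Z_\varepsilon(\xi,\lambda,\lambda+w)$. This function is holomorphic, and $0.9^n\le|a|\le1.1^n$.

*Step 2: an expansion.* For complex scalars $u,v$, average $a(\lambda,uw,v\bar w)h(\lambda+uw)$ over the unit sphere $|w|=1$. The average is holomorphic in $(\lambda,u,v)$ and invariant under $(u,v)\mapsto(e^{i\vartheta}u,e^{-i\vartheta}v)$. It thus has the form
$$
\sum_{j\ge0}\mathcal A_jh(\lambda)\,(uv)^j,\qquad \mathcal A_0h(\lambda)=a(\lambda,0,0)h(\lambda).
$$
Cauchy's estimates on $|u|<r'-r$, $|v|\le2\rho$ give
$$
|\mathcal A_jh|_r\le C\big(2\rho(r'-r)\big)^{-j}|h|_{r'},\qquad0<r<r'\le4\rho.
$$
In polar coordinates, the main term of (A.1) is $\sum_j\mathcal B_jh$, where $\mathcal B_j=\omega_j\mathcal A_j$ and
$$
\omega_j=(D/\pi)^n\int_{|w|\le\rho}e^{-D|w|^2}|w|^{2j}\,dV.
$$
We have $\delta\le\omega_0\le1$ and $\omega_j\le\rho^{2j}$. For $j\ge1$ we also have
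$$
\omega_j\le n(n+1)\cdots(n+j-1)D^{-j}\le(nj/D)^j.
$$
So $\mathcal B_0$ is multiplication by a function bounded away from zero, and for $j\ge1$,
$$
|\mathcal B_jh|_\rho\le C2^{-j}|h|_{2\rho},\qquad
|\mathcal B_0^{-1}\mathcal B_jh|_r\le\Big(\frac{C_1j}{D(r'-r)}\Big)^j|h|_{r'}.\tag{A.2}
$$

*Step 3: inversion.* Define $h_0=\mathcal B_0^{-1}f$ and $h_l=-\sum_{j=1}^l\mathcal B_0^{-1}\mathcal B_jh_{l-j}$. With a constant $C_0$ bounding $|h_0|_{4\rho}$, we claim that
$$
|h_l|_r\le C_0\Big(\frac{2C_1l}{D(4\rho-r)}\Big)^l,\qquad l\ge1,\quad 0<r<4\rho.
$$
Apply (A.2) to the $j$th term with $r'=r+(4\rho-r)j/l$. By induction, that term is at most $2^{-j}$ times the claimed bound. Summing over $j$ proves the claim.

Let $N=\lfloor D\rho/(2C_1)\rfloor$. Then $|h_l|_{2\rho}\le C_02^{-l}$ for $l\le N$, so $h=\sum_{l\le N}h_l$ satisfies $|h|_{2\rho}\le2C_0$. The recursion and (A.2) give
$$
\Big|\sum_j\mathcal B_jh-f\Big|_\rho\le\sum_{l\le N}\sum_{j>N-l}|\mathcal B_jh_l|_\rho\le C(N+1)2^{-N}.
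$$
Together with (A.1), this proves the lemma. ∎

### A.3. Proof of Theorem A.1

Let $\gamma_\tau(x)=(\tau/\pi)^{n/2}e^{-\tau x\cdot x}$. A quantity depending on $\sigma$ and $\tau$ is ***negligible*** if there are a finite family $\mathcal P$ and constants $C,\delta>0$ such that its modulus is at most $Ce^{-\delta\tau}$ whenever
$$
\|\sigma\|\le1,\qquad\tau\ge1,\qquad E_{\mathcal P}(\sigma)\le e^{-C\tau}.\tag{A.3}
$$
Finite sums of negligible quantities are negligible.

A point of $\mathbb R^n$ is ***controlled*** if $\sup_V|\gamma_\tau*\sigma|$ is negligible for some neighborhood $V$ of the point. Let $S$ be the set of points that are not controlled. It does not depend on $\sigma$, and it is a compact subset of $\Lambda$. We show that it is empty.

*Step 1: only a neighborhood of $S$ matters.* Let $0<3h<r\le r_0$. We claim that, under (A.3) with suitable $\mathcal P,C,\delta$ depending on $h$,
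$$
\Big|\int f\,d\sigma\Big|\le\sup_{S^{2h}}|f|+Ce^{-\delta\tau}\|f\|_r.\tag{A.4}
$$
The supremum is taken to be zero if $S$ is empty.

Let $X$ be the closed real $h$-neighborhood of $\Lambda$. For $\lambda\in\Lambda$, the function $\gamma_\tau(x-\lambda)\gamma_\tau(v)$ of $x+iv$ is a radial probability density centered at $\lambda$. Its mass outside the ball of radius $h$ is $O(e^{-\tau h^2/2})$. By the mean value property,
$$
f(\lambda)=\int_X\int_{|v|\le h}f(x+iv)\gamma_\tau(v)\gamma_\tau(x-\lambda)\,dv\,dx+O(e^{-\tau h^2/2}\|f\|_r).
$$
Integrate against $\sigma$. The points $x$ at distance less than $h$ from $S$ contribute at most $\sup_{S^{2h}}|f|$, because $\|\gamma_\tau*\sigma\|_{L^1}\le1$. The rest of $X$ is a compact set of controlled points. This proves (A.4).

*Step 2: an extreme point of $S$.* Suppose $S\ne\emptyset$. Since $\Lambda$ is compact, Assumption 2 continues to hold at all real $(c,t)$ near $(c^0,t^0)$. The function $(c,t)\mapsto\max_S c\cdot Q_t$ is locally Lipschitz. By Rademacher's theorem, it is differentiable at some such pair $(c^1,t^1)$ with $t^1\in\mathcal N$.

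Its gradient there equals $\Psi_{c^1,t^1}(\lambda)$ for every maximizer $\lambda$. Hence the maximizer is unique. Translate it to the origin and set
$$
\phi(\lambda)=c^1\cdot\big(Q_{t^1}(\lambda)-Q_{t^1}(0)\big).
$$
Then $0\in S$, and $\phi<0$ on $S\setminus\{0\}$.

The first $m$ rows of the Jacobian of $\Psi_{c^1,t^1}$ at $0$ are independent. Complete them to a basis with $n-m$ of the other rows. Let $\Pi$ be the plane through $t^1$ in which the corresponding coordinates of $t$ vary.

There is then an affine map $z\mapsto(c(z),t(z))$ on $\mathbb C^n$, equal to $(c^1,t^1)$ at $0$ and with $t(z)\in\Pi$ for small $z$, such that
$$
\psi(z,\lambda)=c(z)\cdot Q_{t(z)}(\lambda)-c^1\cdot Q_{t^1}(\lambda)
$$
satisfies the hypotheses of Lemma A.2. Fix an admissible $\rho\le r_0/4$ with $t(z)\in\Pi$ for $|z|\le2\rho$. By the Schwarz lemma, $\psi_\varepsilon$ is uniformly bounded on $\{|z|\le\rho\}\times\Lambda^{r_0}$.

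*Step 3: decay in sectors.* We claim that there are $a,\beta>0$ with the following property. For every $M\ge1$ there are $\mathcal P$ and $C$ such that
$$
\Big|\int e^{\zeta\phi}f\,d\sigma\Big|\le Ce^{-a\kappa}\|f\|_{r_0},\qquad\kappa=\operatorname{Re}\zeta,\tag{A.5}
$$
whenever $\|\sigma\|\le1$, $\kappa\ge1/\beta$, $|\zeta|\le M\kappa$ and $E_{\mathcal P}(\sigma)\le e^{-C\kappa}$. It is essential that $a$ does not depend on $M$.

Normalize $\|f\|_{r_0}=1$. For $1\le D\le|\zeta|$, apply Lemma A.2 with $\varepsilon=D/\zeta$, and put
$$
g(\lambda)=\int e^{\zeta\psi(\varepsilon z,\lambda)}\,d\nu(z).
$$
There are fixed $C_2,\delta_2>0$ such that
$$
|f-g|\le C_2e^{-\delta_2D}\ \text{ on }\{|\lambda|\le\rho/10\},\qquad|f-g|\le C_2e^{C_2D}\ \text{ on }\Lambda^{r_0}.
$$
If $\Pi\in\mathcal P$, then also
$$
\Big|\int e^{\zeta\phi}g\,d\sigma\Big|=\Big|e^{-\zeta c^1\cdot Q_{t^1}(0)}\int F_\sigma\big(\zeta c(\varepsilon z),t(\varepsilon z)\big)\,d\nu(z)\Big|\le Ce^{C|\zeta|}E_{\mathcal P}(\sigma).\tag{A.6}
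$$

Choose $a_0>0$ with $\phi\le-a_0$ on $S\cap\{|\lambda|\ge\rho/20\}$, and set
$$
\beta=\min\{1,\ a_0/(2C_2)\},\qquad D=\beta\kappa,\qquad 2a=\min\{\delta_2\beta,\ a_0/2\}.
$$
Let $2h\le\rho/20$ and $\lambda\in S^{2h}$, and choose $\lambda'\in S$ within $2h$ of $\lambda$. Then
$$
|e^{\zeta\phi(\lambda)}|\le e^{\kappa\phi(\lambda')+C_3h|\zeta|},
$$
with $C_3$ independent of $h$. Either $|\lambda|\le\rho/10$, or $|\lambda'|\ge\rho/20$ and so $\phi(\lambda')\le-a_0$. In both cases,
$$
|e^{\zeta\phi}(f-g)|(\lambda)\le C_2e^{-2a\kappa+C_3h|\zeta|}.
$$
Given $M$, choose $h$ so that also $C_3hM\le a$. The last bound is then at most $C_2e^{-a\kappa}$.

Moreover $\|e^{\zeta\phi}(f-g)\|_{r_0}\le Ce^{CM\kappa}$. Apply (A.4) to $e^{\zeta\phi}(f-g)$, with $\tau$ a sufficiently large fixed multiple of $\kappa$, and add (A.6). This proves (A.5).

*Step 4: the origin is controlled.* Fix $M$ with $(M^2-1)a/8\ge a+\max_\Lambda\phi$. Let $R\ge1/(a\beta)$, $\kappa=aR$ and $\zeta=\kappa+iy$. If $E_{\mathcal P}(\sigma)\le e^{-C\kappa}$, then for all real $y$,
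$$
\Big|\int e^{\zeta\phi}f\,d\sigma\Big|\le Ce^{-a\kappa+y^2/(8R)}\|f\|_{r_0}.
$$
For $|\zeta|\le M\kappa$ this follows from (A.5). For $|\zeta|>M\kappa$ it follows from the trivial bound $e^{\kappa\max_\Lambda\phi}\|f\|_{r_0}$ and the choice of $M$.

For real $|v|\le a/2$, use the Gaussian identity
$$
e^{-R(\phi-v)^2}=(4\pi R)^{-1/2}\int_{\mathbb R}e^{\zeta\phi}\,e^{-\zeta v+\zeta^2/(4R)}\,dy.
$$
The second factor in the integrand has modulus at most $e^{3a\kappa/4-y^2/(4R)}$. Therefore
$$
\Big|\int e^{-R(\phi-v)^2}f\,d\sigma\Big|\le Ce^{-a^2R/4}\|f\|_{r_0}.\tag{A.7}
$$

Take $f=\gamma_\tau(x-\cdot)$ with $x$ real, so that $\|f\|_{r_0}\le\tau^{n/2}e^{\tau}$. Take $R=A\tau$ with a fixed $A>\max\{4/a^2,\,1/(a\beta)\}$, and define
$$
\chi=\sqrt{R/\pi}\int_{|v|\le a/2}e^{-R(\phi-v)^2}\,dv.
$$
By (A.7), $\int\chi f\,d\sigma$ is negligible, uniformly in $x$.

On $\Lambda$ we have $0\le\chi\le1$. Choose $\rho'>0$ such that $|\phi|\le a/4$ on $\Lambda\cap\{|\lambda|\le2\rho'\}$. On this set, $1-\chi\le Ce^{-\delta\tau}$. On the rest of $\Lambda$, $f\le Ce^{-\delta\tau}$ whenever $|x|\le\rho'$.

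Hence $\sup_{|x|\le\rho'}|\gamma_\tau*\sigma(x)|$ is negligible. This contradicts $0\in S$.

*Step 5: conclusion.* We have shown that $S=\emptyset$. By compactness, one finite family $\mathcal P$ makes $\gamma_\tau*\sigma$ negligible uniformly on the closed real $1$-neighborhood of $\Lambda$. Thus (A.4) holds with this family, and without its first term, for every $r>0$.

If $E_{\mathcal P}(\sigma)$ is small and positive, take $\tau=C^{-1}\log(1/E_{\mathcal P}(\sigma))$. If it vanishes, let $\tau\to\infty$. If it is not small, the asserted estimate is trivial. ∎

### A.4. Proof of Theorem 3.1

Use the sheets determined by $\mathcal P$. Their fixed coordinates lie within $r_0$ of those of $t^0$, and $r_0$ may be taken arbitrarily small. Put $\sigma=P-P'$ and $\ell=n-m$. We claim that
$$
E_{\mathcal P}(\sigma)\le C\big(e^{-\delta L}\|\sigma\|+e^{CL}\eta\big).\tag{A.8}
$$

Fix $c$ and one plane. For each varying coordinate, map $G_j$ conformally onto the unit disc. Then $F=e^{-b|c|}F_\sigma(c,\cdot)$ becomes a holomorphic function on the $\ell$-dimensional polydisc. It is bounded by $\|\sigma\|$ everywhere, and by $\eta$ at the grid points. The images of the sheet and of the plane lie in a fixed compact subset of the polydisc.

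Let $B_j$ be the Blaschke product whose zeros are the images of the $L$ nodes in coordinate $j$. On that compact set, $|B_j|\le e^{-\delta L}$.

In the Hardy space $H^2$ of the polydisc, let $\mathsf k_z$ be the reproducing kernel. Let $\mathsf P$ be the orthogonal projection onto the span of the kernels at the grid points. This span is $\bigotimes_j(H^2\ominus B_jH^2)$, so
$$
\|\mathsf P\mathsf k_z\|^2=\|\mathsf k_z\|^2\prod_j\big(1-|B_j(z_j)|^2\big).
$$
Consequently, on the image of the plane,
$$
|F(z)|\le\|F\|_{H^2}\|\mathsf k_z-\mathsf P\mathsf k_z\|+\|\mathsf PF\|_{H^2}\|\mathsf k_z\|\le Ce^{-\delta L}\|\sigma\|+C\|\mathsf PF\|_{H^2}.
$$
If $\eta=0$, then $\mathsf PF=0$.

Suppose instead that the design is separated. Let $B_{j,i}$ be $B_j$ with its $i$th factor omitted, the nodes being in increasing order. At the $i$th node,
$$
|B_{j,i}|\ge(\delta/L)^{L-1}(i-1)!\,(L-i)!\ge e^{-CL}.
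$$
Lagrange interpolation with products of the $B_{j,i}$ gives a function of norm at most $L^\ell e^{CL}\eta$ that agrees with $F$ on the grid. Since $\mathsf PF$ is the interpolant of least norm, (A.8) follows.

If $\sigma\ne0$, apply Theorem A.1 to $\sigma/\|\sigma\|$. Together with (A.8) and $\|\sigma\|\le2$, this gives (3.1).

For (3.2), convolve $f\in C^s$ with a rescaled kernel whose Fourier transform is smooth, supported in the unit ball, and equal to one near zero. For each $D>0$ this yields an entire function $g$ with
$$
\sup_{\mathbb R^n}|f-g|\le CD^{-s}\|f\|_{C^s},\qquad\sup_{\Lambda^1}|g|\le Ce^{2D}\|f\|_{C^s}.
$$
Apply (3.1) to $g$ with $r=1$, and take $D=\delta L/4$. ∎

### A.5. Proofs of Theorems 3.2 and 4.1

*Proof of Theorem 3.2.* Recall that $k$ is of order $L^{n-m}$. Part 1 follows from (3.2) with $s=1$ and $\eta=0$, by the dual formula for $W_1$.

Since $P^{\mathrm t}$ is itself a solution,
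$$
H(P_{\mathcal T}|P_{\mathrm p})\le H(P^{\mathrm t}|P_{\mathrm p}).\tag{A.9}
$$
For part 2, put $\bar P=(P_{\mathcal T}+P^{\mathrm t})/2$. Then
$$
H(P_{\mathcal T}|\bar P)+H(P^{\mathrm t}|\bar P)=H(P_{\mathcal T}|P_{\mathrm p})+H(P^{\mathrm t}|P_{\mathrm p})-2H(\bar P|P_{\mathrm p}).
$$
By part 1, $\bar P\to P^{\mathrm t}$ weakly. Lower semicontinuity of relative entropy and (A.9) show that the right side has nonpositive upper limit. Pinsker's inequality gives the result.

Now let $dP^{\mathrm t}=e^f\,dP_{\mathrm p}$ with $f$ bounded. Pinsker's inequality and (A.9) give
$$
\tfrac12\|P_{\mathcal T}-P^{\mathrm t}\|^2\le H(P_{\mathcal T}|P^{\mathrm t})=H(P_{\mathcal T}|P_{\mathrm p})-\int f\,dP_{\mathcal T}\le\int f\,d(P^{\mathrm t}-P_{\mathcal T}).\tag{A.10}
$$
Bound the last integral by (3.2) or (3.1) with $\eta=0$, and cancel one factor of $\|P_{\mathcal T}-P^{\mathrm t}\|$. This proves parts 3 and 4. ∎

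*Proof of Theorem 4.1.* Partition the bounded output range into cubes of side $h$. This gives
$$
\mathbb E\,W_1(Q_tP^{\mathrm t},\hat P_t)\le C\big(h+h^{-m/2}K^{-1/2}\big),
$$
which is $O(K^{-1/(m+2)})$ for $h=K^{-1/(m+2)}$. By the bounded differences inequality and a union bound over $k\le K$ experiments, $P^{\mathrm t}$ satisfies (4.1) with probability at least $1-C/K$.

On that event, (A.9) and (A.10) hold with $\hat P$ in place of $P_{\mathcal T}$. Also, the pair $(\hat P,P^{\mathrm t})$ has $\eta\le2K^{-1/(m+3)}$.

For each $N\le L$, taking every $\lfloor L/N\rfloor$-th node yields a separated subdesign of size $N$. Apply (3.2) to it with $N=\min\{L,\lceil\delta_0\log K\rceil\}$ and $\delta_0$ small. With $x=\|\hat P-P^{\mathrm t}\|$, we obtain
$$
x^2\le C\big(N^{-s}x+K^{-\delta}\big).
$$
Thus $x\le C(N^{-s}+K^{-\delta/2})$, as required. In the analytic case, (3.1) replaces $N^{-s}$ by $e^{-\delta N}$. ∎

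### A.6. Proof of Theorem 3.3

After an affine change of variables, assume $B=[-1,1]^n$. For some $N\le Ck^{1/(n-m)}$, we construct $u\in C^s(\mathbb R^n)$, supported in $B$, such that
$$
Q_i(u\,d\lambda)=0\ \text{ for all }i,\qquad|\partial^\alpha u|\le CN^{|\alpha|}\ \text{ for }|\alpha|\le s,\qquad\int|u|\,d\lambda\ge\delta.\tag{A.11}
$$

*Step 1: a common differential equation.* Consider one of the maps, with components $q_1,\dots,q_m$. Among the nontrivial equations of degree at most $p$ satisfied by $q_j$, choose $\Theta_j(\lambda,q_j)=0$ of least degree in $q_j$. By minimality, the analytic function
$$
M(\lambda)=\prod_j\partial_{q_j}\Theta_j(\lambda,q_j(\lambda))
$$
is not identically zero.

Let $\mathcal R_D$ be the space of functions of $\lambda$ that are polynomials of degree at most $D$ in $(\lambda,q(\lambda))$. Implicit differentiation shows that $M\partial_{\lambda_i}$ maps $\mathcal R_D$ into $\mathcal R_{D+mp}$.

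We also have $\dim\mathcal R_D\le CD^n$. To see this, multiply by the $D$th powers of the leading coefficients of the $\Theta_j$, which is an injective operation. Division by the $\Theta_j$ then leaves polynomials of degree less than $p$ in each $q_j$ and degree $O(D)$ in $\lambda$.

Consider the real operators
$$
A=\sum_{|\alpha|\le N}a_\alpha(\lambda)\partial^\alpha,\qquad a_\alpha\text{ polynomial},\quad\deg a_\alpha\le N.
$$
They form a space of dimension at least $\delta N^{2n}$. By induction on the number of derivatives, $M^{2N}e^{-c\cdot q}Ae^{c\cdot q}$ is a polynomial of degree at most $N$ in $c$, with coefficients in $\mathcal R_{CN}$. Requiring it to vanish imposes at most $CN^{m+n}$ linear conditions.

Take $N>s$ to be a sufficiently large constant multiple of $k^{1/(n-m)}$, so that $kCN^{m+n}<\delta N^{2n}$. Then some $A\ne0$ satisfies
$$
Ae^{c\cdot Q_i}=0\qquad\text{for all }c\text{ and }i.
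$$

*Step 2: many invisible densities.* Let $w=\prod_j(1-\lambda_j^2)$, and let $A^\top$ be the formal adjoint of $A$. Let $\mathcal U$ be the span of the polynomials
$$
A^\top(\lambda^\beta w^{2N}),\qquad\beta\in\{0,\dots,2N-1\}^n.
$$
Every $u\in\mathcal U$ has degree at most $7N$ in each variable and is divisible by $w^N$. Integration by parts gives $\int_Bue^{c\cdot Q_i}\,d\lambda=0$ for all complex $c$. Hence all $k$ push-forwards of $u1_B\,d\lambda$ vanish.

To bound $\dim\mathcal U$ from below, write
$$
A^\top\lambda^\beta=\sum_{\gamma\in\mathbb Z^n}\pi_\gamma(\beta)\,\lambda^{\beta+\gamma}.
$$
The sum is finite, and each $\pi_\gamma$ is a polynomial of degree at most $N$. Let $\gamma$ be lexicographically least with $\pi_\gamma\not\equiv0$.

Whenever $\pi_\gamma(\beta)\ne0$, the least monomial of $A^\top(\lambda^\beta w^{2N})$ is $\lambda^{\beta+\gamma}$. The corresponding polynomials are therefore independent. By the Schwartz–Zippel lemma, $\pi_\gamma$ vanishes on at most half of the indices $\beta$. Thus $\dim\mathcal U\ge N^n$.

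*Step 3: derivative bounds.* Suppose a polynomial $v$ in one variable has degree at most $7N$, is bounded by one on $[-1,1]$, and vanishes to order $N$ at $\pm1$. The Bernstein–Walsh inequality gives $|v|\le5^{7N}$ on $\{|z|\le2\}$. The Schwarz lemma then gives $|v(z)|\le(5^7|z\mp1|)^N$ for $|z\mp1|\le1$.

Apply this in one variable at a time. Each $u\in\mathcal U$ then has the same maximum modulus on $(1+5^{-7})B$ as on $B$. Bernstein's interior derivative inequality on the larger cube yields
$$
\max_B|\partial^\alpha u|\le CN^{|\alpha|}\max_B|u|,\qquad|\alpha|\le s.\tag{A.12}
$$

*Step 4: an element that is large on a fixed fraction of the cube.* By (A.12), there is a grid $\Gamma\subset B$ with spacing of order $1/N$ such that $\max_B|u|\le2\max_\Gamma|u|$ for all $u\in\mathcal U$. Thus $\{u\in\mathcal U:\max_\Gamma|u|\le1\}$ is a compact polytope.

At a vertex $u$ of this polytope, $|u|=1$ at no fewer than $\dim\mathcal U\ge N^n$ grid points. By (A.12), $|u|\ge1/2$ on the intersections of $B$ with disjoint balls of radius $\delta/N$ about these points. Extending $u$ by zero outside $B$ gives (A.11).

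*Step 5: the measures.* Since its push-forwards vanish, $u$ has integral zero. For a small fixed $\delta_1>0$, put
$$
P=P_{\mathrm p}+\delta_1N^{-s}u\,d\lambda,\qquad P'=P_{\mathrm p}+\delta_1u\,d\lambda.
$$
Both are probability measures. Assumption 3 and (A.11) give $P\in\mathcal C_s$ and $\|P-P_{\mathrm p}\|\ge\delta N^{-s}$. Testing against $u$, whose Lipschitz constant is at most $CN$, gives $W_1(P',P_{\mathrm p})\ge\delta/N$.

Similarly, the function $N^{-s}u$ has bounded $C^s$ norm, and its uniform distance from every sum $\sum g_i\circ Q_i$ is at least $\delta N^{-s}$. This proves the optimality of (3.3).

For the last assertion of the theorem, include $t$ among the variables of $\Theta_j$ and $\mathcal R_D$, while keeping $A$ independent of $t$. Now $\dim\mathcal R_D\le CD^{n+d}$, so all settings together impose at most $CN^{m+n+d}$ conditions. If $m+d<n$, a nonzero $A$ exists for large $N$, and Steps 2–5 apply. ∎

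### A.7. Proof of Theorem 4.2

Translate the center of $B$ to the origin. Let $\mathsf M$ be the matrix formed by the Jacobian of $Q_t$ followed by the row $\xi$. Set
$$
X_t=\mathsf M^\top(\mathsf M\mathsf M^\top)^{-1}(0,\dots,0,1)^\top.
$$
This vector field is analytic near $T_*\times\{0\}$, and it satisfies $X_tQ_t=0$ and $X_t(\xi\cdot\lambda)=1$. On a ball $\{|\lambda|\le3\varrho\}\subset B$, uniformly in $t\in T_*$,
$$
|\partial^\beta X_t|\le C_4\,\beta!\,(C_5/2)^{|\beta|}.
$$

Let $N=\lceil3\log K\rceil$. Convolve the indicator of $\{|\lambda|\le2\varrho\}$ with $N$ even mollifiers of radius $\varrho/N$. The result $\chi$ is even, equals one on $\{|\lambda|\le\varrho\}$, and vanishes outside $\{|\lambda|\le3\varrho\}$. After increasing $C_5$,
$$
|\partial^\alpha\chi|\le(C_5N)^{|\alpha|},\qquad|\alpha|\le N.
$$

Leibniz' rule and $\alpha!/(\alpha-\beta)!\le N^{|\beta|}$ show that multiplication by a component of $X_t$ increases bounds of this form by a factor of at most $2^nC_4$. A derivative increases them by $C_5N$ and lowers the available order by one. By induction,
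$$
|(X_t^\top)^N\chi|\le(C_6N)^N.
$$

Put $\omega=eC_6N$ and $u=\chi\sin(\omega\,\xi\cdot\lambda)$. For smooth $g$ with $|g|\le1$, integrating by parts $N$ times along $X_t$ gives
$$
\Big|\int g(Q_t)\,u\,d\lambda\Big|\le\omega^{-N}\int|(X_t^\top)^N\chi|\,d\lambda\le Ce^{-N}.
$$
The function $u$ is odd, so its integral is zero. For large $K$ it satisfies $\|u\|_{C^s}\le CN^s$ and $\int|u|\,d\lambda\ge\delta$.

Hence $P=P_{\mathrm p}+\delta_1N^{-s}u\,d\lambda$ belongs to $\mathcal C_s$ for small fixed $\delta_1$, and
$$
\|P-P_{\mathrm p}\|\ge\delta N^{-s},\qquad\sup_{t\in T_*}\|Q_tP-Q_tP_{\mathrm p}\|\le CK^{-3}.
$$
There are at most $K^2$ trials in all, so the laws of the data under $P$ and $P_{\mathrm p}$ differ by $O(1/K)$ in total variation. No estimate lies at distance less than $\delta N^{-s}/2$ from both measures. Under at least one of them, the error is therefore at least $\delta N^{-s}/2$ with probability at least $1/2-O(1/K)$. ∎
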